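\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\up}[1]{^{\mathrm{#1}}}
\newcommand{\bd}{\mathbf}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Convexity Proof for the Rainflow Cycle-based Battery Degradation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wear of a battery is commonly priced by splitting its state of charge profile into rainflow cycles and summing a convex function of their depths. Shi, Xu, Tan and Zhang found that this cost is convex in the profile. Their proof and its later variants rest on long inductions that track how the cycles change when the profile is perturbed. This paper gives a self-contained proof of about one page. The profile is fed into an initially empty tank of capacity $r$. The total spill is convex, because it is computed by taking maxima and adding affine functions. It also equals the total amount by which the charging half cycles exceed the depth $r$. The theorem follows by combining finitely many tanks.
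\end{abstract}

\section{Introduction}
\label{sec:intro}
A battery that provides grid services loses capacity with every cycle, and deep cycles do disproportionate harm. Cycle-based degradation models account for this by running the rainflow algorithm on the state of charge (SoC) and assigning a cost to each cycle depth. Shi, Xu, Tan and Zhang~\cite[Theorem~1]{shi2017} found that the resulting cost is a convex function of the SoC profile, so that it can be used in convex dispatch problems.

Two kinds of argument bear on this theorem. The first kind works with \emph{perturbations}. The proof in~\cite{shi2017}, like that in the extended version~\cite{shi2019}, studies the effect of adding one step function to a profile, and then inducts on the number of steps. It uses eight auxiliary propositions and several levels of cases. Bansal, You, Gayme and Mallada~\cite{bansal} pointed out an implicit assumption in the induction and gave another proof. Theirs builds on the single-step lemma and adds four lemmas and a proposition. The difficulty in all of these proofs is that a perturbation can change which peaks are paired with which valleys.

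The second kind seeks another \emph{representation} of the cost. Xu et al.~\cite{xu} divide the battery into segments and price a profile by a linear program. They characterize its optimum and recover the rainflow cost as the number of segments tends to infinity. Earlier, Brokate, Dre{\ss}ler and Krej\v{c}\'{\i}~\cite{bdk} expressed rainflow damage as the total variation of the output of a hysteresis operator. The basic hysteresis operator, the play, is in turn linked to the truncated variation~\cite{gl}, which is a supremum of convex functions. These results also offer routes to convexity. Each route requires a proof that some construction solves an auxiliary optimization problem, as well as a comparison with the rainflow count.

This paper needs neither perturbations nor an optimization problem. Its contribution has two parts:
\begin{enumerate}
\item The convexity theorem is reduced to two facts about an overflowing tank, both proved here from the definitions.
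\item The proof covers every stress function for which the theorem is true, smooth or not. It treats charging and discharging separately, and it needs no special treatment of ties between extrema.
\end{enumerate}

The ingredients are classical. The tank is the stop operator of hysteresis theory, and it resembles a group of the shallowest segments in~\cite{xu}. Lemma~\ref{lem:count} is a one-sided discrete form of the link between rainflow counting and hysteresis in~\cite{bdk}, which is the closest earlier work. The idea of deleting a closed loop without disturbing the state also comes from that theory. The recursion in Lemma~\ref{lem:convex} is the discrete two-sided regulator of queueing theory~\cite[Ch.~2]{harrison}, and related convexity properties of buffer losses appear in~\cite{kms}. Writing a convex function as a sum of hinges is an old device~\cite{hlp}. What is added here is their combination: starting the tank empty and counting only its spill reproduces the charging half cycles exactly, including the unpaired ones, and convexity can then be read off the recursion.

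Section~\ref{sec:model} fixes the model. Section~\ref{sec:convexity} states the theorem and outlines the argument, and Section~\ref{sec:case} illustrates it. The complete proof is in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes. The Appendix reconciles two descriptions of the rainflow algorithm.

\section{Model}
\label{sec:model}
\subsection{Battery degradation model}
An SoC profile is a vector $\bd s=(s(1),\dots,s(T))\in\mathbb R^T$. The rainflow algorithm assigns to it charging half cycles of depths $d\up{ch}_i$ and discharging half cycles of depths $d\up{dc}_i$. Given a depth of discharge (DoD) stress function $\Phi$, the degradation cost is
\begin{equation}
f(\bd s)=f\up{ch}(\bd s)+f\up{dc}(\bd s),\qquad
f\up{ch}(\bd s)=\sum_i\Phi(d\up{ch}_i),\qquad
f\up{dc}(\bd s)=\sum_i\Phi(d\up{dc}_i).
\label{eq:cost}
\end{equation}
As in~\cite[Sections II-B and IV-A]{shi2017}, a full cycle counts as one half cycle of each kind.\footnote{A full cycle cannot be given the same weight as a half cycle. With that weighting and $\Phi(d)=d$, the profiles $(0,4,x,5)$ with $x=1,-1,-3$ would cost $8,15,19$, which violates convexity.}

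\subsection{Rainflow cycle counting algorithm}
\label{sec:rainflow}
Call the increments $s(t)-s(t-1)$ the \emph{moves} of the profile. The algorithm, in its standard four-point form~\cite{amzallag,shi2019}, is as follows.
\begin{itemize}
\item \textbf{Step 1.} Discard zero moves and merge consecutive moves of the same sign. This leaves alternating rises and falls, called \emph{legs}.
\item \textbf{Step 2.} While there are three consecutive legs of lengths $p,d,q$ with $p\ge d$ and $q\ge d$, record a full cycle of depth $d$. Replace the three legs by one of length $p-d+q$, in the direction of the outer two.
\item \textbf{Step 3.} The remaining legs form the \emph{residue}. Record each rise as a charging half cycle and each fall as a discharging half cycle, with depth equal to its length.
\end{itemize}
Let $\ell_1,\dots,\ell_m$ be the lengths in the residue. Since Step~2 no longer applies, $\ell_{j-1}\ge\ell_j$ forces $\ell_j>\ell_{j+1}$ for $1<j<m$. Hence, unless the residue is empty, there is an index $k$ with
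\begin{equation}
\ell_1\le\dots\le\ell_k\ge\dots\ge\ell_m .
\label{eq:residue}
\end{equation}
The proof below allows Step~2 to be performed in any order, and to be stopped at any stage where \eqref{eq:residue} holds. This also covers Algorithm~1 of~\cite{shi2017}, which starts from the global extrema (see the Appendix).

\subsection{DoD stress function}
The function $\Phi:[0,\infty)\to\mathbb R$ is assumed convex and nondecreasing, with $\Phi(0)=0$. These are the assumptions used in~\cite{shi2017}, where the first two appear in Section~II-C and the third in the propositions of the proof.

They cannot be weakened. All recorded depths are positive, so setting $\Phi(0)=0$ does not change $f$. Then $f(0,x,\dots,x)=\Phi(|x|)$ for $T\ge2$, and this is convex in $x$ only if $\Phi$ is convex and nondecreasing.

\section{Convexity}
\label{sec:convexity}
\begin{theorem}[Convexity of the rainflow cost~\cite{shi2017}]
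\label{thm:main}
Let $\Phi$ be convex and nondecreasing with $\Phi(0)=0$. Then, for all $\bd s_1,\bd s_2\in\mathbb R^T$ and $\lambda\in[0,1]$,
\begin{equation}
f\big(\lambda\bd s_1+(1-\lambda)\bd s_2\big)\le\lambda f(\bd s_1)+(1-\lambda)f(\bd s_2).
\label{eq:main}
\end{equation}
The same inequality holds for $f\up{ch}$ and for $f\up{dc}$ separately.
\end{theorem}

The argument has three parts. Write $x_+=\max\{x,0\}$.

\subsection{Spill of a tank}
Apply the moves of $\bd s$, in order, to a tank of capacity $r\ge0$ that is initially empty. At each move, let $y$ be the current content plus the move. The \emph{spill} is $(y-r)_+$, the \emph{shortfall} is $(-y)_+$, and the new content is $y$ clipped to $[0,r]$, namely
\begin{equation}
y-(y-r)_++(-y)_+ .
\label{eq:tank}
\end{equation}
Let $A_r(\bd s)$ be the total spill. Lemma~\ref{lem:convex} shows that $A_r$ is convex, without reference to cycles.

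\subsection{Relation to cycle depths}
A rise of length $d$ into an empty tank spills $(d-r)_+$. Lemma~\ref{lem:count} shows that every charging half cycle contributes exactly this amount, even when smaller cycles interrupt it. Thus $A_r$ is the cost $f\up{ch}$ for the hinge $\Phi(d)=(d-r)_+$.

\subsection{General stress functions}
Inequality \eqref{eq:main} involves only finitely many depths. At those depths, $\Phi$ agrees with a nonnegative combination of hinges.

\section{Case study}
\label{sec:case}
Take $\bd s=(2,5,1,9,3,6,0,8,2)$, in tenths of the battery capacity. This profile has the cycle depths listed in~\cite[Table~I]{shi2017}: one full cycle of depth $3$, and a residue with lengths $3,4,8,9,8,6$. Its charging half cycles have depths $3,3,8,8$, so $\sum_i(d\up{ch}_i-r)_+$ equals $14$ for $r=2$ and $2$ for $r=7$. Table~\ref{tab:tank} obtains the same totals without identifying any cycle.

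\begin{table}[!ht]
\centering
\begin{tabular}{|l|cccccccc|c|}
\hline
Move & $+3$ & $-4$ & $+8$ & $-6$ & $+3$ & $-6$ & $+8$ & $-6$ & Total\\
\hline
Content, $r=2$ & 2 & 0 & 2 & 0 & 2 & 0 & 2 & 0 & \\
Spill, $r=2$ & 1 & 0 & 6 & 0 & 1 & 0 & 6 & 0 & 14\\
\hline
Content, $r=7$ & 3 & 0 & 7 & 1 & 4 & 0 & 7 & 1 & \\
Spill, $r=7$ & 0 & 0 & 1 & 0 & 0 & 0 & 1 & 0 & 2\\
\hline
\end{tabular}
\caption{Two tanks driven by the same profile.}
\label{tab:tank}
\end{table}

\section{Proof}
\label{sec:proof}
\begin{lemma}
\label{lem:convex}
For every $r\ge0$, the function $A_r$ is convex on $\mathbb R^T$.
\end{lemma}
\begin{proof}
Let $a_t$ and $b_t$ be the total spill and total shortfall up to time $t$, so that $a_1=b_1=0$. By \eqref{eq:tank}, the content at time $t$ is $s(t)-s(1)-a_t+b_t$. The move from $t-1$ to $t$ therefore has $y=s(t)-s(1)-a_{t-1}+b_{t-1}$, and
\begin{equation}
\begin{aligned}
a_t&=a_{t-1}+(y-r)_+&&=\max\{a_{t-1},\ b_{t-1}+s(t)-s(1)-r\},\\
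b_t&=b_{t-1}+(-y)_+&&=\max\{b_{t-1},\ a_{t-1}-s(t)+s(1)\}.
\end{aligned}
\label{eq:rec}
\end{equation}
Adding affine functions and taking maxima preserve convexity. By induction, every $a_t$ and $b_t$ is convex in $\bd s$, including $a_T=A_r$.
\end{proof}

\begin{lemma}
\label{lem:count}
For every $r\ge0$ and $\bd s\in\mathbb R^T$,
\[
A_r(\bd s)=\sum_i(d\up{ch}_i-r)_+ .
\]
\end{lemma}
\begin{proof}
Follow the total spill through the three steps of the algorithm.

\emph{Step 1 does not change it.} A zero move does nothing. Two consecutive moves in the same direction produce the same content and spill as their sum.

\emph{Each use of Step 2 lowers it by $(d-r)_+$.} The three legs of lengths $p,d,q$ amount to the new leg of length $p+(q-d)$, interrupted after length $p$ by a detour of $d$ backward and $d$ forward. It suffices to show that the detour restores the content and spills $(d-r)_+$. Recall that $p\ge d$.
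\begin{itemize}
\item Suppose $d\le r$. The first leg leaves content at least $d$ if it is a rise, and free space at least $d$ if it is a fall. So the detour stays in $[0,r]$, returns to its starting content, and spills nothing.
\item Suppose $d>r$. The first leg leaves the tank full or empty, and the detour takes it to the other extreme and back. The rising half of the detour starts from empty and spills $d-r$.
\end{itemize}

\emph{In the residue, a rise of length $\ell_j$ spills $(\ell_j-r)_+$.} Take $k$ from \eqref{eq:residue}. If $j\le k$, each earlier rise is followed by a fall at least as long. The tank starts empty, so it is empty at the start of every rise up to and including this one. If $j>k$, the preceding fall has length at least $\ell_j$. It either empties the tank or leaves free space at least $\ell_j$. In the latter case $\ell_j\le r$ and nothing spills, as claimed.

Falls never spill, so adding these contributions proves the lemma.
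\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0=r_0<r_1<\dots<r_n$ list zero and all the depths that occur in $\bd s_1$, $\bd s_2$ and $\lambda\bd s_1+(1-\lambda)\bd s_2$. For $0\le j<n$, let $\sigma_j$ be the slope of the chord of $\Phi$ over $[r_j,r_{j+1}]$, and put $w_j=\sigma_j-\sigma_{j-1}$ with $\sigma_{-1}=0$. Since $\Phi$ is nondecreasing and convex, every $w_j\ge0$. The function $d\mapsto\sum_jw_j(d-r_j)_+$ vanishes at $0$ and has slope $\sigma_j$ on $[r_j,r_{j+1}]$, so it agrees with $\Phi$ at $r_0,\dots,r_n$. By Lemma~\ref{lem:count},
\[
f\up{ch}(\bd s)=\sum_{j=0}^{n-1}w_jA_{r_j}(\bd s)
\]
at each of the three profiles. The right side is convex by Lemma~\ref{lem:convex}, so $f\up{ch}$ satisfies \eqref{eq:main}.

Negating a profile exchanges rises and falls. Hence $f\up{dc}(\bd s)=f\up{ch}(-\bd s)$ is convex too, and so is $f=f\up{ch}+f\up{dc}$.
\end{proof}

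\section{Conclusion}
\label{sec:con}
For a hinge stress function, the rainflow charging cost is the spill of a tank, and the recursion \eqref{eq:rec} shows that the spill is convex. The general theorem follows by finite interpolation. The cycles of different profiles never have to be matched with one another. Since $f\up{ch}$ and $f\up{dc}$ are convex separately, the proof also allows different stress functions for charging and discharging, an extension noted in~\cite{shi2019}.

\begin{thebibliography}{10}

\bibitem{shi2017}
Y.~Shi, B.~Xu, Y.~Tan, and B.~Zhang, ``A convex cycle-based degradation model for battery energy storage planning and operation,'' arXiv:1703.07968, 2017.

\bibitem{shi2019}
Y.~Shi, B.~Xu, Y.~Tan, D.~Kirschen, and B.~Zhang, ``Optimal battery control under cycle aging mechanisms in pay for performance settings,'' arXiv:1709.05715, 2017.

\bibitem{bansal}
R.~K. Bansal, P.~You, D.~F. Gayme, and E.~Mallada, ``Storage degradation aware economic dispatch,'' arXiv:2010.00683, 2020.

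\bibitem{xu}
B.~Xu, J.~Zhao, T.~Zheng, E.~Litvinov, and D.~S. Kirschen, ``Factoring the cycle aging cost of batteries participating in electricity markets,'' arXiv:1707.04567, 2017.

\bibitem{bdk}
M.~Brokate, K.~Dre{\ss}ler, and P.~Krej\v{c}\'{\i}, ``Rainflow counting and energy dissipation for hysteresis models in elastoplasticity,'' \emph{European Journal of Mechanics A/Solids}, vol.~15, no.~4, pp. 705--737, 1996.

\bibitem{gl}
R.~Ghomrasni and R.~{\L}ochowski, ``The play operator, the truncated variation and the generalisation of the Jordan decomposition,'' arXiv:1311.6405, 2013.

\bibitem{harrison}
J.~M. Harrison, \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.

\bibitem{kms}
K.~Kumaran, M.~Mandjes, and A.~Stolyar, ``Convexity properties of loss and overflow functions,'' CWI Report PNA-R0207, 2002.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, ``Some simple inequalities satisfied by convex functions,'' \emph{Messenger of Mathematics}, vol.~58, pp. 145--152, 1929.

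\bibitem{amzallag}
C.~Amzallag, J.~Gerey, J.~Robert, and J.~Bahuaud, ``Standardization of the rainflow counting method for fatigue analysis,'' \emph{International Journal of Fatigue}, vol.~16, no.~4, pp. 287--293, 1994.

\end{thebibliography}

\section{Appendix}
\label{sec:appendix}
This appendix checks that Algorithm~1 of~\cite{shi2017} is a run of the procedure in Section~\ref{sec:rainflow}. Among the turning points of a nonconstant profile, endpoints included, that algorithm marks a global maximum and a global minimum. Working backward from the earlier of the two, it marks a lowest point before each marked maximum and a highest point before each marked minimum, until it reaches the start. It works forward from the later one in the same way. Consecutive marked points give the half cycles. The rest of the profile is declared to consist of full cycles, whose extraction by Step~2 is spelled out in~\cite[Section~III-B]{shi2019}.

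Up to and including the deepest half cycle, the depth of each half cycle is the range of the profile from time $1$ to the end of that half cycle. From the deepest one onward, it is the range from the start of the half cycle to time $T$. These depths therefore satisfy \eqref{eq:residue}. Moreover, between two consecutive marked points the profile stays between their values.

Suppose such a stretch has more than one leg. Its first and last legs have the same direction, so it has at least three. The first leg is at least as long as the second, and the last is at least as long as the one before it. A shortest inner leg is therefore no longer than either neighbor. Step~2 deletes its two endpoints, which are unmarked, and the stretch still lies between its end values. Repeating this removes all unmarked points as full cycles and leaves exactly the half cycles of Algorithm~1.

\end{document}
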